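# Task Confusion without Replay in Class-Incremental Learning: Sharp Class and Sample Thresholds for Discriminative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A class-incremental learner must separate classes that it never sees together. Khademi Nori and Kim argued that discriminative modeling cannot do this optimally and that a generative model is essential. We ask how many classes a classifier must already know before $P(Y\mid X)$ alone is enough memory to learn the rest. Suppose the Bayes classifier is a softmax over $d$ features, with unknown feature map and input distribution. We prove that $d+2$ generic classes suffice. From then on, a learner that stores only its classifier stays exactly Bayes-optimal, whichever classes of the model arrive. For $d\ge2$ this number is best possible, and slightly below it task confusion can be total. We also determine the statistical price. For well-conditioned, widely separated classes, the worst-case number of samples per class is $\exp((1+o(1))\mathrm{KL})$, where KL is the largest divergence between two classes.

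## 1 Introduction

In class-incremental learning (class-IL), classes arrive in groups called tasks, and a test input carries no task-ID. Two things can go wrong. The learner may lose a distinction that it once made, which is catastrophic forgetting (CF). It may also never acquire the distinctions between tasks, which is task confusion (TC) [1, 4].

Khademi Nori and Kim [1] separate the two with a matrix of pairwise losses. Sequential discriminative training minimizes its diagonal blocks and leaves the inter-task blocks untouched. Their Infeasibility Theorem says that, under an incompatibility assumption, a minimizer of the diagonal blocks is not optimal. They conclude that optimal class-IL requires generative modeling.

That theorem concerns one training objective. It leaves open whether the learner lacks the *information* to fill in the other blocks. The learner holds a classifier for the old classes and data from the new ones. **When do these two objects determine the optimal classifier for all classes?**

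One might expect that they never do. Adding the same function to every old logit leaves the old classifier unchanged, yet changes every comparison with a new class. However, each old class also supplies an equation that can be checked on new data, because its density integrates to one. With enough old classes, these equations remove the ambiguity.

The closest results are two recent papers of Khademi Nori and Wang. The first [2] identifies this ambiguity for regularized softmax heads and corrects it exactly.

- That correction assumes Gaussian features with a shared covariance and a frozen backbone. Our Theorem 1 needs neither assumption.
- It stores $d+1$ statistics of the data for each task. We store none, and require a sufficiently large first task instead.

The second [3] bounds TC in terms of a margin between tasks.

- It treats heads built from stored class statistics of Gaussian features. We treat learners that retain only class probabilities.
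- Its bound improves with separation. For our learners, separation makes the removal of TC exponentially more expensive in the worst case.

Our contributions are the following.

- We prove a Discriminative Feasibility Theorem: after $d+2$ generic classes, the classifier is all the memory that optimal class-IL needs. A converse shows that this threshold is exact for $d\ge 2$.
- We give a finite-sample guarantee for every first task of at least $d+2$ classes, and a lower bound with the same leading constant in the exponent.
- We derive consequences for regularization, bias-correction, replay and generative classifiers, including a fast iteration that recovers the inter-task blocks.

Lemmas 1 and 2 lead to Theorem 1, and Theorem 2 is its converse. Theorems 3 and 4 treat finite samples. Corollaries 1–4 apply these results to class-IL strategies. Appendix F credits the ideas we borrow.

## 2 Mathematical framework for Class-IL

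Class $k$ has distribution $p_k$, and the classes seen so far have equal priors. A classifier decides between classes $k$ and $l$ by comparing their scores. Let $\rho_{kl}$ be the error of this binary decision on the equal mixture of the two classes. These errors form our version of the loss matrix of [1]. The Bayes posterior minimizes all of them at once, as well as the multiclass error and the cross-entropy.

### 2.1 The number of classes

**Definition 1** (Width-$d$ Family)**:** *A width-$d$ family consists of a $\sigma$-finite measure $\nu$ on the inputs and a measurable feature map $\phi$ into $\mathbb R^d$, such that no nonzero affine function of $\phi$ vanishes $\nu$-almost everywhere. Put*
$$A(w)=\log\int e^{w\cdot\phi}\,d\nu ,\qquad \Omega=\{w:A(w)<\infty\}.$$
*We assume that $\Omega$ is open and nonempty. A class is a distribution*
$$dp_k=e^{w_k\cdot\phi-A(w_k)}\,d\nu,\qquad w_k\in\Omega .$$

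This is the assumption that some softmax network is well specified. Indeed, suppose the Bayes posterior has logits $w_k\cdot\phi+b_k$. Taking $d\nu=\sum_l dp_l/\sum_l e^{w_l\cdot\phi+b_l}$ gives the displayed form, with $b_k=-A(w_k)$. Redundant features can be dropped, and $\Omega=\mathbb R^d$ if $\phi$ is bounded.

The function $A$ is smooth. Its gradient is the feature mean and its Hessian is the feature covariance, which is positive definite. Hence $\nabla A$ is a diffeomorphism from $\Omega$ onto an open set.

**Definition 2** (Posterior-Only Class-IL)**:** *Between tasks, a posterior-only learner retains only a function $x\mapsto(\pi_k(x))_k$, its probabilities for the classes seen so far, up to null sets. At each task it receives the distributions of the new classes and outputs a new such function. It is optimal if every output is the Bayes posterior.*

The memory is a function, so nothing can be hidden in redundant parameters. Whenever we speak of the set of problems that a learner solves, we assume this set is measurable.

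For a shift $g\in\mathbb R^d$, write
$$D_g(w)=A(w+g)-A(w).$$

**Definition 3** (Rigidity)**:** *A set of classes is rigid if its parameters affinely span $\mathbb R^d$ and there is no $g\ne0$ for which the numbers $D_g(w_k)$ are finite and all equal.*

Thus rigid classes cannot be shifted together without changing their posterior.

**Lemma 1** (Normalization Lemma)**:** *Let $\pi$ be the Bayes posterior of a rigid set of classes, and put $\ell_k=\log(\pi_k/\pi_1)$. For every class $q$ of the family, the equations*
$$\mathbb E_{x\sim q}\,e^{\ell_k(x)-f(x)}=1\quad\text{for every old class }k \tag{1}$$
*have exactly one solution $f\in\operatorname{span}\{1,\ell_2,\ell_3,\dots\}$. It is $f=\log(dq/dp_1)$, the Bayes logit of $q$.*

*Proof: Appendix A.* □

Suppose the classifier knows sparrows and crows, and now sees only pigeons. Equation (1) asks that the odds of sparrow against pigeon average to one over the pigeons, and likewise the odds of crow against pigeon. With a single feature, these two conditions fix the weight and the bias of the pigeon class. No sparrow or crow is needed.

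**Lemma 2** (Generic Rigidity Lemma)**:** *In every width-$d$ family and for every $C\ge d+2$, Lebesgue-almost every $(w_1,\dots,w_C)\in\Omega^C$ is rigid.*

*Proof: Appendix A.* □

**Theorem 1** (Discriminative Feasibility Theorem)**:** *There is one posterior-only learner, knowing none of $\nu,\phi,d$, with the following property. In every width-$d$ family and for almost every first task of $C\ge d+2$ classes, it is optimal on every sequence of later tasks from the family.*

*Proof: Appendix A.* □

Only the first task must be generic. The later tasks may be adversarial, arbitrarily many, and as small as one class each.

**Theorem 2** (Class Threshold Theorem)**:** *The following hold for every posterior-only learner, even one that knows the family. The first task has $C$ classes and the second has one.*

*(a) If $C\le d$, then in every family and for every new class, the learner fails to be optimal for almost every first task.*

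*(b) If $C=d+1$ and $d\ge2$, then in the family of product distributions on $\{0,1\}^d$ and for every new class, it fails on a set of first tasks of positive measure.*

*(c) Let $n=d+1-C\ge1$. In the family $\mathcal N(w,I_d)$ there is a random problem, with independent Gaussian first-task parameters, on which*
$$\mathbb E\,\rho_{1,C+1}\ge\tfrac12-n^{-1/4},$$
*while the Bayes value of this entry has expectation at most $\exp(-n^{1/4}/10)$.*

*Proof: Appendix B.* □

So an easy inter-task decision can be forced to chance level as soon as $d-C\to\infty$, however slowly. At $C=d+2$, every decision can be made optimally.

### 2.2 The number of samples

We now replace distributions by samples and the exact posterior by an approximate one. In this subsection the features are given, so $x\in\mathbb R^d$ and $\phi(x)=x$. The measure $\nu$ remains unknown.

**Definition 4** (Regularity and Accuracy)**:** *Fix $0<\alpha\le\beta$, $\Delta\ge1$ and $B$. A problem is regular if:*

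- *any two class parameters are within distance $\Delta$;*
- *every class mean has norm at most $B$;*
- *the ball of radius $4\Delta$ around $w_1$ lies in $\Omega$, and $\alpha I\preceq\nabla^2A\preceq\beta I$ on it.*

*A softmax head with rows $(\hat w_k,\hat b_k)$ is $\eta$-accurate if, after one common shift of all rows, $|\hat w_k-w_k|\le\eta$ and $|\hat b_k+A(w_k)|\le\eta$ for every $k$.*

In a regular problem, $\mathrm{KL}(p_k\|p_l)$ lies between $\alpha|w_k-w_l|^2/2$ and $\beta|w_k-w_l|^2/2$.

Given a candidate weight $\omega$ for a new class $q$, each old class proposes the bias that would satisfy its equation in (1):
$$\hat c_k(\omega)=\hat b_k+\log\widehat{\mathbb E}_{x\sim q}\,e^{(\hat w_k-\omega)\cdot x}. \tag{2}$$
Here $\widehat{\mathbb E}$ is a median of sample means. Our learner selects the $\omega$ at which the proposals agree best.

**Theorem 3** (Sample Feasibility Theorem)**:** *Fix a family and $C\ge d+2$. Let the first-task parameters be independent, with $w_k\sim\mathcal N(\bar w_k,\sigma^2I)$ and arbitrary centers $\bar w_k$. Let*
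$$r=\frac{C}{C-d-1},\qquad s\in(0,1],\qquad Q\ge\max\{10,C,\beta,1/\alpha,\Delta,B,1/\sigma\}.$$
*There is a learner, independent of the family and the centers, for which the following holds with probability at least $1-1/Q$ over the first task.*

*Take any regular problem beginning with that task, any later class, and any $Q^{-13r}$-accurate head for the first task. From that head and at most*
$$m=Q^{45r/s}\exp\big((1+s)\beta\Delta^2/2\big) \tag{3}$$
*samples of the later class, the learner returns a row for that class. With probability at least $1-1/Q$, the row is $1/Q$-accurate under the same common shift.*

*Proof: Appendix C.* □

If rows $k$ and $l$ are $1/Q$-accurate, then $\rho_{kl}$ is within $(1+B+\sqrt{\beta d})/Q$ of its minimum (Appendix C). We may take $Q$ as large as we wish. Each new row is computed from the first-task rows, so errors do not accumulate over tasks.

Both thresholds are visible in (3). The exponent $r$ has a pole at $C=d+1$ and is at most $2$ for $C\ge2d+2$. The exponential factor is necessary, including its constant.

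**Theorem 4** (Sample Infeasibility Theorem)**:** *Fix $\gamma\in(0,1)$, and let $d\to\infty$ with $\Delta^2/\log d\to\infty$. There are a constant $c>0$, a random problem of three tasks, and a head for its first two tasks, with the following properties.*

*(a) Given the family, the first task has $C=2d+2$ classes drawn as in Theorem 3, with $\sigma^2=1/d$. The other two tasks have one class each.*

*(b) With probability $1-o(1)$, the head is $e^{-c\Delta^2}$-accurate and the problem is regular with $\alpha,\beta=1+o(1)$, diameter bound $(1+o(1))\Delta$ and $B=2\Delta$.*

*(c) Every learner given this head and at most $\exp((1-\gamma)\Delta^2/2)$ samples of the last class has*
$$\mathbb E\,\rho_{C+1,C+2}\ge\tfrac12-o(1),$$
*even if it may output a nonlinear classifier. The Bayes value of this entry is $o(1)$.*

*Proof: Appendix D.* □

On these problems, Theorem 3 applies with $r=2$ and $Q$ polynomial in $d$ and $\Delta$. Letting $s\to0$ slowly, it makes the same entry $o(1)$ with $\exp((1+o(1))\Delta^2/2)$ samples. The largest KL divergence between the classes is $(1+o(1))\Delta^2/2$.

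The lower bound concerns learners that must work from any sufficiently accurate head, as ours does. This excludes storing data in the low-order digits of the weights.

## 3 Optimality analysis of Class-IL strategies

Table 1 lists the consequences for the strategies studied in [1].

**Table 1:** What each strategy achieves in a width-$d$ family.

| Strategy | Kept between tasks | Result |
|---|---|---|
| Regularization, distillation | Within-task posteriors | Repairable if tasks are rigid (Corollary 1) |
| Bias-correction | The softmax head | Near-optimal when iterated (Corollary 2) |
| Replay | Old distributions | Needed only initially (Corollary 3) |
| Generative classifier | Class statistics | Can need exponentially fewer samples (Corollary 4) |

### 3.1 Regularization and distillation strategies

In the framework of [1], these strategies at best preserve the diagonal blocks. If the tasks are large, that is enough for a repair after the last task.

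**Corollary 1** (Diagonal Sufficiency Corollary)**:** *If every task is rigid, then the within-task Bayes posteriors and the distribution of any one class determine the joint Bayes posterior.*

*Proof: Appendix A.* □

### 3.2 Bias-correction strategies

Changing biases cannot repair a wrong weight vector. However, the *disagreement* among the proposals (2) shows how to repair it. This replaces the exponential-time grid search behind Theorem 3 by a short iteration.

Put $\eta=Q^{-13r}$ and $n=\lfloor C/2\rfloor$, and define the convex set
$$\mathcal K=\{\omega:|\omega-\hat w_k|\le\Delta+2\eta\text{ for all }k\le C\}.$$
Let $\Pi_{\mathcal K}$ be the projection onto it. Start from $\omega=\hat w_1$ and repeat
$$\omega\leftarrow\Pi_{\mathcal K}\big(\omega+\widehat M/\beta\big),\qquad
\widehat M=\frac1{2\sigma^2n}\sum_{i=1}^n(\hat w_{2i-1}-\hat w_{2i})\big(\hat c_{2i-1}(\omega)-\hat c_{2i}(\omega)\big). \tag{4}$$
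The vector $\widehat M$ estimates the slope of the proposals regressed on the old weights.

**Corollary 2** (Iterated Bias-Correction Corollary)**:** *In Theorem 3, suppose the centers $\bar w_k$ coincide and the Hessian bounds hold on all of $\mathbb R^d$. Put $\kappa=\beta/\alpha$. There is an absolute constant $K$ such that, if $C\ge K\kappa^2d\log Q$, the guarantee of Theorem 3 holds for the row $(\omega,\hat c_1(\omega))$ after $J=\lceil7\kappa\log Q\rceil$ rounds of (4). Each round, and the final bias, uses a fresh batch of at most $m$ samples.*

*Proof: Appendix E.* □

### 3.3 Generative replay

**Corollary 3** (Finite Replay Corollary)**:** *For tasks of any sizes, exact replay may be discontinued once $d+2$ classes have been seen. For almost every choice of those classes, a posterior-only learner then stays optimal forever. If replay is discontinued after at most $d$ classes, then for any fixed next class optimality is lost for almost every choice of them.*

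*Proof: Appendix A.* □

The solution of (1) satisfies $dp_k=e^{\ell_k-f}dq$, so reweighted current data serve as an exact replay of every old class. Yet the memory itself is not a generative model. Multiplying all old densities by one positive function with mean one under each of them leaves it unchanged.

### 3.4 Generative classifier

**Corollary 4** (Generative Advantage Corollary)**:** *On the problems of Theorem 4, the nearest-class-mean classifier achieves $\mathbb E\,\rho_{C+1,C+2}=o(1)$ with $d$ samples per class. Learning from the accurate head requires $\exp((1-o(1))\Delta^2/2)$ samples in the worst case.*

*Proof: Appendix D.* □

## 4 Big picture and conclusion

The biases of a Bayes-optimal softmax head record values of a log-partition function, and the distribution of any one class reveals that function up to a translation of its graph. Given enough recorded values, the translation can be found. Whether discriminative class-IL is feasible therefore depends on whether the classes outnumber the features. Above this threshold, generative modeling is no longer necessary for optimality, although it can save exponentially many samples.

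Our positive results require a well-specified softmax model. Common benchmarks use far fewer classes than features, and we make no empirical claim about them. Efficient recovery near $C=d+2$, and recovery under substantial misspecification, remain open.

## References

[1] M. Khademi Nori and I.-M. Kim. Task confusion and catastrophic forgetting in class-incremental learning: A mathematical framework for discriminative and generative modelings. NeurIPS, 2024.

[2] M. Khademi Nori and G. Wang. The structural bias of $\ell_2$-regularized cross-entropy heads in class-incremental learning: Characterization, limits, and a gauge-anchoring fix. arXiv:2612.10452, 2026.

[3] M. Khademi Nori and G. Wang. A Mahalanobis margin bound on task confusion in pretrained class-incremental learning: From infeasibility to exponential attenuation. arXiv:2612.10430, 2026.

[4] A. Soutif-Cormerais, M. Masana, J. van de Weijer and B. Twardowski. On the importance of cross-task features for class-incremental learning. arXiv:2106.11930, 2021.

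[5] G. Kim, C. Xiao, T. Konishi and B. Liu. Learnability and algorithm for continual learning. ICML, 2023.

[6] H. Zhuang et al. ACIL: Analytic class-incremental learning with absolute memorization and privacy protection. NeurIPS, 2022.

[7] J. A. Anderson. Multivariate logistic compounds. Biometrika 66, 1979.

[8] J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. Biometrika 85, 1998.

[9] J. Hainmueller. Entropy balancing for causal effects. Political Analysis 20, 2012.

[10] N. Chatterjee, Y.-H. Chen, P. Maas and R. J. Carroll. Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. JASA 111, 2016.

[11] G. Roeder, L. Metz and D. P. Kingma. On linear identifiability of learned representations. ICML, 2021.

[12] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. 12, 2002.

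[13] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab. 28, 2018.

[14] D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In A Festschrift for Erich L. Lehmann, 1983.

[15] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist. 36, 1965.

[16] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22, 1976.

[17] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## Appendix A

### Normalization Lemma (Lemma 1)

We have $\ell_k=(w_k-w_1)\cdot\phi-A(w_k)+A(w_1)$. The differences $w_k-w_1$ span $\mathbb R^d$, so the span in the lemma consists of all affine functions of $\phi$. Each of its elements is uniquely of the form
$$f=(\omega-w_1)\cdot\phi+b+A(w_1).$$

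Let $w_q$ be the parameter of $q$ and put $g=w_q-\omega$. The $k$th equation of (1) reads $b=c_k(\omega)$, where
$$c_k(\omega):=-A(w_k)+\log\mathbb E_q\,e^{(w_k-\omega)\cdot\phi}=D_g(w_k)-A(w_q). \tag{5}$$
A solution makes all $D_g(w_k)$ finite and equal. Rigidity gives $g=0$, hence $\omega=w_q$ and $b=-A(w_q)$. Conversely, these values solve (1), and they give $f=\log(dq/dp_1)$. □

### Generic Rigidity Lemma (Lemma 2)

Almost every tuple affinely spans $\mathbb R^d$. Consider the open set of tuples $(w_1,\dots,w_C,g)$ with $g\neq0$ and $w_k,w_k+g\in\Omega$ for all $k$. On it, define
$$F_k=D_g(w_k)-D_g(w_1),\qquad k=2,\dots,C.$$
Among these functions, only $F_k$ depends on $w_k$. Its gradient in that variable is $\nabla A(w_k+g)-\nabla A(w_k)$, which is nonzero because $\nabla A$ is injective.

Thus $(F_2,\dots,F_C)$ is a submersion. Its zero set is empty or a smooth manifold of dimension
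$$Cd+d-(C-1)\le Cd-1.$$
The projection of this manifold to $\Omega^C\subset\mathbb R^{Cd}$ is null. It contains every spanning tuple that is not rigid. □

### Theorem 1 and Corollaries 1 and 3

On the first task, the learner outputs the Bayes posterior of the given distributions. For each later class it solves (1), and it outputs the softmax of the old and new logits. Equation (1) involves only the stored posterior and the new distribution. By Lemma 2 the first task is rigid outside a null set, and every superset of a rigid set is rigid. Lemma 1 and induction prove Theorem 1.

For Corollary 1, apply Lemma 1 to each task with the same class $q$. This yields $\log(dp_k/dq)$ for every class $k$, and the softmax of these functions is the joint posterior.

For Corollary 3, treat the classes seen before replay stops as one first task, and apply Theorems 1 and 2(a). □

## Appendix B

### Class Threshold Theorem (Theorem 2)

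The posterior of the first task is determined by
$$\Psi(w_1,\dots,w_C)=\big(u_k,\;A(w_1+u_k)-A(w_1)\big)_{k=2}^C,\qquad u_k=w_k-w_1.$$
Fix the new class $q$, and let $S$ be the set of first tasks on which the learner is optimal. Two tasks in $S$ with the same value of $\Psi$ give the learner the same input at the second task. A correct output determines $w_q-w_1$, and hence $w_1$. So **$\Psi$ is injective on $S$**.

In the coordinates $(w_1,u_2,\dots,u_C)$, the derivative of the $k$th scalar component with respect to $w_1$ is $\nabla A(w_k)-\nabla A(w_1)$. Hence $\Psi$ is a submersion exactly where the class means $\nabla A(w_k)$ are affinely independent.

**(a)** Since $\nabla A$ is a diffeomorphism, the means are affinely independent almost everywhere. Near each such point, $\Psi$ is a coordinate projection in suitable smooth coordinates, with fibers of dimension $d+1-C\ge1$. The set $S$ meets each fiber at most once. By Fubini's theorem and a countable cover, $S$ is null.

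**(b)** Here $A(w)=\sum_i\log(1+e^{w^{(i)}})$, where $w^{(i)}$ are the coordinates of $w$. Let $\mu(t)=e^t/(1+e^t)$ and $g=(\log2)\mathbf 1$. Then $D_g(w)=\sum_i\delta(w^{(i)})$, where
$$\delta(t)=\log(1+\mu(t))=-\log\big(1-\tfrac12\mu(t+\log2)\big). \tag{6}$$
Let $w_1,\dots,w_d$ be the standard basis vectors. Let $w_{d+1}=t_0\mathbf 1$, where $t_0\in(0,1)$ solves
$$d\,\delta(t_0)=\delta(1)+(d-1)\delta(0). \tag{7}$$
All $D_g(w_k)$ are equal, so the tuples $(w_k)$ and $(w_k+g)$ have the same image under $\Psi$.

The first $d$ means affinely span the hyperplane with coordinate sum $\mu(1)+(d-1)\mu(0)$. If the last mean lay in it, strict concavity of $y\mapsto\log(1+y)$ would contradict (7). Hence the $d+1$ means are affinely independent. The same argument applies after the shift, using the second expression in (6) and strict convexity of $y\mapsto-\log(1-y/2)$.

The domain and target of $\Psi$ both have dimension $d(d+1)$. So disjoint neighborhoods of the two tuples map diffeomorphically onto one open set. Since $\Psi$ is injective on $S$, this set cannot have full measure in both neighborhoods.

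**(c)** Put $\lambda=n^{-3/4}$ and draw $w_1,\dots,w_C$ independently from $\mathcal N(0,C\lambda I)$. Let $P$ be the orthogonal projection onto the span of the $u_k$, which almost surely has codimension $n$. Give the new class the parameter $Pw_1$.

Here $A(w_1+u_k)-A(w_1)=u_k\cdot Pw_1+|u_k|^2/2$. Thus the Bayes posterior of the first task, which is what the learner is taken to retain, and the new distribution are both functions of $(u,Pw_1)$.

The average of the $w_k$ has law $\mathcal N(0,\lambda I)$, is independent of $u$, and differs from $w_1$ by a vector in the range of $P$. Therefore, given $(u,Pw_1)$, the vector $y=(I-P)w_1$ has law $\mathcal N(0,\lambda(I-P))$.

Under the same conditioning, a test point of class 1 has law $\mathcal N(Pw_1,I+\lambda(I-P))$, and a test point of the new class has law $\mathcal N(Pw_1,I)$. Their KL divergence is
$$\tfrac n2\big(\lambda-\log(1+\lambda)\big)\le n\lambda^2/4=n^{-1/2}/4.$$
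Pinsker's inequality gives the lower bound.

For a given $y$, the Bayes error is $\Pr[\mathcal N(0,1)>|y|/2]\le e^{-|y|^2/8}$. Its expectation is at most $(1+\lambda/4)^{-n/2}\le e^{-n\lambda/10}$. □

## Appendix C

### Sample Feasibility Theorem (Theorem 3)

Put $t=Q^{-10r}$ and $\eta=Q^{-13r}\le t/Q^3$. Define
$$R(g)=\max_{k\le C}|D_g(w_k)-D_g(w_1)|.$$
In a regular problem, $R$ is $Q^2$-Lipschitz on $|g|\le3\Delta$. Indeed, the gradient in $g$ of each difference is $\nabla A(w_k+g)-\nabla A(w_1+g)$, of norm at most $\beta\Delta$.

**Step 1: quantitative rigidity.** We show that, with probability at least $1-1/Q$, regularity implies
$$R(g)>t\quad\text{whenever }Q^{-3}\le|g|\le3\Delta. \tag{8}$$

Condition on a value of $w_1$ for which the Hessian bounds hold, and fix $g$ in this annulus. On the ball $|w-w_1|\le\Delta$, the derivative of $D_g$ in the direction $g/|g|$ is at least $\alpha|g|\ge Q^{-4}$. So every line parallel to $g$ meets
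$$\{w:|w-w_1|\le\Delta,\ |D_g(w)-D_g(w_1)|\le2t\}$$
in length at most $4tQ^4$. Each $w_k$ with $k\ge2$ therefore lies in this set with probability at most $4tQ^4/(\sigma\sqrt{2\pi})\le tQ^6$, independently of the others.

The annulus has a $(t/Q^2)$-net of at most $(1+6\Delta Q^2/t)^d\le(Q^4/t)^d$ of its points. If the problem is regular and (8) fails, then $R\le2t$ at some net point. This has probability at most
$$(Q^4/t)^d(tQ^6)^{C-1}\le t^{C-d-1}Q^{10C-1}=1/Q.$$

**Step 2: estimating one proposal.** The learner below commutes with common shifts of the head, so we take the shift in Definition 4 to be zero. Let $L$ be the least odd integer that is at least $Q^5$. In (2), take the median of the means of $L$ blocks, each of size
$$m_0=\big\lceil\eta^{-3/s}\exp((1+s)\beta\Delta^2/2)\big\rceil.$$
Then $Lm_0\le m$. We claim that, for fixed $k$ and $\omega$ with $|\hat w_k-\omega|\le\Delta+2\eta$,
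$$\Pr\big[|\hat c_k(\omega)-c_k(\omega)|>2Q^2\eta\big]\le e^{-L/8}. \tag{9}$$

Write $\Lambda(v)=A(w_q+v)-A(w_q)$. Put $v=\hat w_k-\omega$ and $Z=e^{v\cdot x-\Lambda(v)}$, so that $\mathbb E_qZ=1$. The function $a\mapsto\beta a^2|v|^2/2-\Lambda(av)$ is convex on $[0,2]$ and vanishes at $0$. Comparing its values at $1$ and $1+s$ gives
$$\mathbb E Z^{1+s}\le\exp\big(s(1+s)\beta|v|^2/2\big).$$

The von Bahr–Esseen inequality [15] states that $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$ for independent centered $Y_i$ and $1\le p\le2$. Also, $\mathbb E|Z-1|^{1+s}\le2\mathbb EZ^{1+s}$ and $\beta(|v|^2-\Delta^2)\le1$. By Markov's inequality, a block mean $\bar Z$ satisfies
$$\Pr[|\bar Z-1|>\eta]\le4\eta^{-2}m_0^{-s}\,\mathbb EZ^{1+s}\le4e\eta\le\tfrac14.$$
By Hoeffding's inequality, the logarithm in (2) is within $2\eta$ of $\Lambda(v)$, except with probability $e^{-L/8}$.

Replacing $\hat w_k$ by $w_k$ changes $\Lambda(v)$ by at most $\eta(B+\beta(\Delta+3\eta))\le1.2Q^2\eta$. The error in $\hat b_k$ is at most $\eta$. These bounds prove (9).

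**Step 3: the learner.** Let $\mathcal G$ consist of the points of the lattice $\hat w_1+(\eta/\sqrt d)\mathbb Z^d$ within distance $\Delta+2\eta$ of every $\hat w_k$. The learner picks $\omega\in\mathcal G$ minimizing $\max_k|\hat c_k(\omega)-\hat c_1(\omega)|$ and returns $(\omega,\hat c_1(\omega))$.

We have $|\mathcal G|\le(Q^3/\eta)^d\le Q^{16rd}$ and $r,d\le Q$. Hence $C|\mathcal G|e^{-L/8}\le1/Q$. Assume from now on that all proposals on $\mathcal G$ are within $2Q^2\eta$ of their true values.

Some point of $\mathcal G$ is within $\eta$ of $w_q$. By (5) and the Lipschitz bound on $R$, its objective is at most $5Q^2\eta$. For the selected point, $g=w_q-\omega$ therefore satisfies $R(g)\le9Q^2\eta\le t$. Also $|g|\le2\Delta+3\eta\le3\Delta$, so (8) gives $|g|<Q^{-3}$. Finally,
$$|\hat c_1(\omega)+A(w_q)|\le2Q^2\eta+|D_g(w_1)|\le2Q^2\eta+|g|(B+\beta|g|)\le1/Q. \tag{10}$$
This proves the theorem. □

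**From rows to losses.** Let $\ell$ and $\hat\ell$ be the true and estimated log-odds of two classes with $1/Q$-accurate rows. Where their decisions differ, the excess conditional error is
$$\tanh(|\ell|/2)\le|\ell-\hat\ell|/2\le(1+|x|)/Q.$$
Each class has $\mathbb E|x|\le B+\sqrt{\beta d}$, which gives the bound stated after Theorem 3.

## Appendix D

### Sample Infeasibility Theorem (Theorem 4)

**Construction.** Put $\theta=\gamma/8$ and $h=\sqrt{(\log d)/2}$. Then $h\to\infty$ and $h=o(\Delta)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ below $1-2\theta$ and to $1$ above $1-\theta$. Fix a smooth, compactly supported $\tau$ with $\tau(y)=y$ on $[-1,1]$. For $j\in\{2,\dots,d\}$, define
$$\psi_j(x)=\Delta\,\chi(x_1/\Delta)\,\tau(x_j/\Delta),\qquad d\nu_j=e^{-h\psi_j}\,d\mathcal N(0,I).$$
For a constant $K$ depending only on $\gamma$, we have $|\psi_j|\le K\Delta$, $|\nabla\psi_j|\le K$ and $\|\nabla^2\psi_j\|\le K/\Delta$.

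Choose $j$ uniformly and use the family $\nu_j$. Independently of $j$, draw independent $v_1,\dots,v_C$ from $\mathcal N(\Delta\mathbf e_1,I/d)$, where $\mathbf e_i$ is the $i$th basis vector. The class parameters are
$$w_k=v_k+h\mathbf e_j\ \ (k\le C),\qquad w_{C+1}=h\mathbf e_j,\qquad w_{C+2}=0.$$
This gives (a). The head has rows $(v_k,-|v_k|^2/2)$ for $k\le C$ and $(0,-h^2/2)$ for class $C+1$. It is independent of $j$.

**Regularity.** With probability $1-o(1)$, all $|v_k-\Delta\mathbf e_1|\le2$. On this event the diameter is at most $\Delta+h+2$.

Every member of the family has density proportional to $e^{-V}$, with $\|\nabla^2V-I\|\le Kh/\Delta=o(1)$. For such a density, the Cramér–Rao and Brascamp–Lieb [16] inequalities give
$$(\mathbb E\nabla^2V)^{-1}\preceq\operatorname{Cov}(x)\preceq\mathbb E(\nabla^2V)^{-1}.$$
Hence the Hessian bounds hold everywhere with $\alpha,\beta=1+o(1)$. Integration by parts shows that the mean at parameter $w$ is $w-h\,\mathbb E\nabla\psi_j$, so $B=2\Delta$ suffices.

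**The last two classes are nearly Gaussian.** Under both $\mathcal N(0,I)$ and $\mathcal N(h\mathbf e_j,I)$, the coordinate $x_1$ is standard normal. Since $(1-2\theta)^2\ge1-\gamma/2$, under either law
$$\mathbb E|e^{-h\psi_j}-1|\le e^{Kh\Delta}\Pr[x_1>(1-2\theta)\Delta]\le\varepsilon_0:=\exp\big(Kh\Delta-(1-\gamma/2)\Delta^2/2\big). \tag{11}$$
Thus $p_{C+2}$ and $p_{C+1}$ are within total variation $\varepsilon_0$ of these two Gaussians, respectively. Their Bayes error tends to zero because $h\to\infty$. Equation (11) also gives $A(h\mathbf e_j)=h^2/2+O(\varepsilon_0)$.

**Accuracy of the head.** After the common shift $h\mathbf e_j$, its weights are exact. For the first-task biases,
$$A(v_k+h\mathbf e_j)=\tfrac12|v_k|^2+\log\mathbb E_{x\sim\mathcal N(v_k,I)}\,e^{h(x_j-\psi_j(x))}.$$
The integrand equals $1$ when $x_1\ge(1-\theta)\Delta$ and $|x_j|\le\Delta$. The complementary event has probability at most $3\exp(-(\theta\Delta-2)^2/2)$. The second moment of the integrand is at most $\exp(4h+2h^2+2Kh\Delta)=e^{o(\Delta^2)}$.

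By Cauchy–Schwarz, the expectation differs from $1$ by at most $\exp(-\theta^2\Delta^2/4+o(\Delta^2))$. This proves (b) with $c=\theta^2/5$.

**Indistinguishability.** The number of samples times $\varepsilon_0$ tends to zero. We may therefore replace the training sample and the test point by their Gaussian counterparts, at a cost of $o(1)$.

The learner's input is now independent of $j$. Averaged over $j$, its classifier must distinguish $\mathcal N(0,I)$ from
$$\frac1{d-1}\sum_{j=2}^d\mathcal N(h\mathbf e_j,I).$$
The $\chi^2$ divergence of this mixture from $\mathcal N(0,I)$ is $(e^{h^2}-1)/(d-1)=o(1)$. So the expected error is at least $1/2-o(1)$, which proves (c). □

### Generative Advantage Corollary (Corollary 4)

Since $d\varepsilon_0\to0$, we may again treat the last two classes as Gaussian. With $d$ samples each, their estimated means have errors of norm $O_P(1)$. The true means are at distance $h\to\infty$, so the nearest-mean error tends to zero. The lower bound is Theorem 4, in which $\gamma$ is arbitrary. □

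## Appendix E

### Iterated Bias-Correction Corollary (Corollary 2)

By (5), the exact counterpart of $\widehat M$ at $g=w_q-\omega$ is
$$M(g)=\frac1{2\sigma^2n}\sum_{i=1}^n(w_{2i-1}-w_{2i})\big(D_g(w_{2i-1})-D_g(w_{2i})\big).$$
Gaussian integration by parts gives
$$\bar M(g):=\mathbb EM(g)=\mathbb E\nabla D_g(w_1)=H(g)g,\qquad H(g)=\mathbb E\int_0^1\nabla^2A(w_1+ag)\,da .$$
Here $\alpha I\preceq H(g)\preceq\beta I$, and $\bar M$ is $\beta$-Lipschitz.

**Uniform concentration.** We use three standard facts [17, Chapters 2 and 5].

- A centered $a$-Lipschitz function of a standard Gaussian vector has sub-Gaussian norm $O(a)$.
- The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.
- The average of $n$ independent variables of sub-exponential norm at most $a$ deviates from its mean by more than $z$ with probability at most $2\exp(-cn\min\{z^2/a^2,z/a\})$.

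The function $D_g$ is $\beta|g|$-Lipschitz. So for fixed $g$ and a unit vector $y$, the quantity $y\cdot M(g)$ averages $n$ independent variables of sub-exponential norm $O(\beta|g|)$. It deviates from its mean by more than $\alpha|g|/8$ with probability at most $2e^{-c'n/\kappa^2}$.

Take a $1/2$-net of at most $5^d$ unit vectors and a $Q^{-11}$-net of at most $Q^{13d}$ points in the ball $|g|\le3\Delta$. For $K$ large, a union bound shows that $|M(g)-\bar M(g)|\le\alpha|g|/4$ on the second net, with probability at least $1-1/Q$.

In a regular problem, $M$ has Lipschitz constant at most $\beta\Delta^2/(2\sigma^2)\le Q^5/2$. Therefore
$$|M(g)-\bar M(g)|\le\alpha|g|/4+Q^{-6}\quad\text{for all }|g|\le3\Delta. \tag{12}$$

**Contraction.** The set $\mathcal K$ contains $w_q$ and $\hat w_1$, and has diameter at most $3\Delta$. Each batch is independent of the current iterate. By (9), all proposals used are within $2Q^2\eta$ of their true values, except with probability $(J+1)Ce^{-L/8}\le1/Q$.

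On this event, the bounds $|\hat w_k-\hat w_l|\le2Q$ and $|c_k-c_l|\le\beta|g|\Delta\le3Q^3$ give
$$|\widehat M-M(g)|\le\tfrac12Q^2\big(2Q\cdot4Q^2\eta+2\eta\cdot3Q^3\big)\le Q^{-6}.$$
Projection onto $\mathcal K$ does not increase the distance to $w_q$, and $\|I-H(g)/\beta\|\le1-1/\kappa$. With (12), one round gives
$$|g_{\rm new}|\le\Big(1-\frac3{4\kappa}\Big)|g|+\frac{2Q^{-6}}\beta .$$
After $J$ rounds,
$$|g|\le3Q\cdot Q^{-21/4}+\frac{8Q^{-6}}{3\alpha}<Q^{-3}.$$
The bias bound follows from (10). □

## Appendix F: Related work

**Class-IL.** Kim et al. [5] derive learnability of class-IL from learnable out-of-distribution detection. Analytic class-IL [6] reproduces joint least-squares training by storing second moments of the features. Like [2, 3], these approaches retain more than the posterior over the old classes. To our knowledge, the number of classes at which that posterior becomes sufficient has not been studied.

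**Density ratio models.** Definition 1 and its normalization identities are classical [7, 8]. Tilting one sample to match the stored mean of another is entropy balancing [9], and published regression coefficients have been used as constraints on a new sample [10]. In our setting no old sample or mean is available, and the normalization identities alone identify the tilt.

**Borrowed techniques.** That sufficiently many logits determine the features up to an affine map is the principle behind linear identifiability [11]. The dimension count in Lemma 2 is a standard method for generic identifiability, as in [12]. Chatterjee and Diaconis [13] established the scale $e^{\mathrm{KL}}$ for importance sampling. Theorem 4 shows that here this scale binds every learner, under classification error. The regression step in (4) uses Gaussian integration by parts in the manner of Brillinger [14].
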